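# Worst-Case Gain of Adaptive Actions in Source Coding for Low-Rate Sensor Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In source coding with action-dependent side information, measurements chosen from the encoder's message are known to outperform message-independent ones in specific examples. This paper determines how much such adaptive actions are guaranteed to save. The source is an array of arbitrarily correlated sensors, memoryless in time, and the decoder may measure an average fraction $C>0$ of them through a fixed discrete channel. For lossless coding, in the limit of vanishing entropy per sensor, the worst-case fraction of the rate that is saved is found in single-letter form for every channel, and in closed form for erasure channels. With erasure probability $p$, it tends to $(1-p)/(2-p)$ as $C\to0$, whereas non-adaptive actions guarantee only $(1-p)C$. For noiseless measurements and any Hamming distortion level, every fixed budget is shown to save asymptotically at least half of the rate as the rate per sensor vanishes. No larger fraction is guaranteed for all budgets.

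## I. Introduction

Permuter and Weissman [1] formulated a source coding problem in which the decoder reads the message and then decides, under a cost constraint, which side information to acquire. Trillingsgaard, Simeone, Popovski and Larsen [2] gave a Blahut-Arimoto (BA) algorithm and practical codes for it. In their monitoring example, a fraction $C$ of the samples can be measured through an erasure channel, and *adaptive* actions, which depend on the message, clearly outperform *non-adaptive* ones. In this paper, we ask whether a gain of this kind needs a favorable source, or whether every highly compressible source has it. We consider $N$ sensors with an arbitrary joint distribution whose description rate is small compared with $N$, as in a densely deployed network.

Our first contribution is the exact worst-case fraction of the lossless rate that adaptive actions save, in the limit of vanishing entropy per sensor. The formula holds for every measurement channel with finite alphabets and every budget $C>0$. It is expressed through the functional minimized by the algorithm of [2], evaluated for one sensor with the auxiliary action pmf held fixed. Let $\eta$ be the infimum, over inputs to the channel, of the ratio of mutual information to input entropy. Adaptive actions guarantee a fraction of at least $\eta/(1+\eta)$ at every positive budget, while non-adaptive actions guarantee exactly $\eta C$.

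Our second contribution concerns Hamming distortion and noiseless measurements. We show that any fixed budget brings the rate down to half of the classical rate-distortion function or less, up to a relative error that vanishes with the rate per sensor. This holds uniformly over sources and distortion levels.

Extensions of [1] to several terminals [3], [4] and to in-block memory [5] characterize rates for a given source. The closest worst-case result that we know is combinatorial. Alon, Moshkovitz and Solomon [6] (see also [7]) considered the number of distinct projections on $sN$ well-chosen coordinates that is guaranteed in any family of $N^r$ binary vectors. For $r,1/s\le N^{o(1)}$, they showed that it is $N^{\mu(1+o(1))}$, where
$$\mu=\frac{r+1-\log(1+s)}{2-\log(1+s)}.$$
The limit of $\mu/r$ is the noiseless case of our function $\xi(s)$, and our extremal sources adapt their use of random unions of subcubes. Their theorem does not cover noise, distortion, or entropy proportional to $N$. The average cost constraint also changes the answer, even without noise.

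Section II sets up the problem. Section III presents the worst-case gain, and Section IV gives the coding schemes and the lossy result. Section V evaluates the formula. Two longer proofs are in the appendices.

### A. Notation

Logarithms are binary, $[1,N]=\{1,\dots,N\}$ and $[x]_+=\max(x,0)$. We write $h_2$ for the binary entropy and $d(r\|s)$ for the binary Kullback-Leibler divergence. For a vector $X$, we let $X_S=(X_i)_{i\in S}$ and $X^i=(X_1,\dots,X_i)$. A *$t$-sample* is a subset of $[1,N]$ that contains each index independently with probability $t$, drawn with fresh randomness. A pmf is *nondegenerate* if its entropy is positive.

## II. Background

In this section, we specialize the model of [1], [2] to sensor arrays.

### A. System Model

A source symbol is a vector $X=(X_1,\dots,X_N)\in\mathcal X^N$ with an arbitrary known pmf, where $2\le|\mathcal X|<\infty$. Source symbols are iid over time. Subscripts index sensors, and rates are in bits per source symbol.

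An action is a set $A\subseteq[1,N]$ and costs $|A|/N$. Let $W$ be a channel from $\mathcal X$ to a finite alphabet, and let $\tilde Y$ be obtained by passing each $X_i$ independently through $W$. The side information is $Y=\tilde Y_A$. The distortion is the fraction of sensors that are reconstructed incorrectly. The least achievable rate at average distortion $D$ and average cost $C$ is denoted by $R(D,C)$. In particular, $R(D,0)$ is the classical rate-distortion function.

### B. Rate-Distortion-Cost Function

**Lemma 1** ([1, Theorems 1 and 2]). *We have*
$$R(D,C)=\min\; I(X;A)+I(X;U|Y,A),$$
*where the minimum is over finite-valued $(A,U)$ with $(A,U)-X-\tilde Y$ and estimates based on $(A,U,Y)$ that meet the two constraints. For non-adaptive actions, $A$ must also be independent of $X$.*

The function $R$ is convex by time sharing. At zero distortion,
$$R(0,C)=H(X)-\max_{P_{A|X}:\ \mathbb E|A|\le CN} I(X;Y|A).\tag{1}$$

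Suppose that $(U,V)-X-\tilde Y$, that $A$ is a function of $V$, and that $A$ and an estimate based on $(U,V,Y)$ meet the constraints. Since $I(X;V|Y,A)\le I(X;V|A)$, Lemma 1 gives
$$R(D,C)\le I(X;V)+I(X;U|V,Y).\tag{2}$$
For $D=0$ we take $U=X$, so that the last term is $H(X|V,Y)$.

### C. Worst-Case Gain

For fixed $W$ and $C\in(0,1]$, define
$$G(C)=\lim_{h\downarrow0}\ \inf\left\{1-\frac{R(0,C)}{H(X)}\ :\ N\ge1,\ 0<H(X)\le hN\right\}.$$
The infimum is over all array sizes and all joint pmfs. Let $G_{\rm na}(C)$ be the same quantity for non-adaptive actions.

## III. Computation of the Worst-Case Gain

We first introduce a functional of a single sensor, and then express $G(C)$ through it.

### A. A Fixed Action Prior

Consider one sensor with pmf $P$ and an action $A\in\{0,1\}$. Let $I(P)$ be the mutual information across $W$ with input $P$. For $s\in[0,1]$, define
$$\Lambda_s(P)=\min_{P_{A|X}}\ \sum_xP(x)\,d\big(P_{A|X}(1|x)\,\|\,s\big)+H(X|Y,A).\tag{3}$$
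With $r=P_A(1)$, the sum equals $I(X;A)+d(r\|s)$. Thus (3) is the information part of the BA functional of [2] at zero distortion, with the auxiliary pmf $Q_A$ fixed to Bernoulli$(s)$ and everything else optimized. Equivalently,
$$\Gamma_s(P):=H(P)-\Lambda_s(P)=\max_{P_{A|X}}\ I(X;Y|A)-d(r\|s).\tag{4}$$

**Lemma 2.** *The function $\Gamma_s(P)$ is jointly concave and continuous in $(s,P)$. The function $\Lambda_s(P)$ is non-increasing in $s$, with $\Lambda_0(P)=H(P)$ and $\Lambda_1(P)=H(P)-I(P)$.*

*Proof.* We have $I(X;Y|A)=rI(P_{X|A=1})$. Hence the objective in (4) is concave and upper semicontinuous in $(s,P_{X,A})$, and $\Gamma$ inherits both properties. An independent Bernoulli$(s)$ action gives $\Gamma_s\ge0$, and concavity of $I(\cdot)$ gives $\Gamma_s(P)\le I(P)$. A finite concave function on a polytope is lower semicontinuous [8, Theorem 10.2], so $\Gamma$ is continuous.

For $s\in\{0,1\}$ the action is forced, which gives the endpoint values. Finally, $\Gamma_s$ is concave in $s$ and maximal at $s=1$, so it is non-decreasing. ∎

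With infima over nondegenerate $P$, define
$$\eta=\inf_P\frac{I(P)}{H(P)},\qquad \xi(s)=\inf_P\frac{I(P)}{I(P)+\Lambda_s(P)}.$$
By Lemma 2, $\xi$ is non-decreasing, with $\xi(0)=\eta/(1+\eta)$ and $\xi(1)=\eta$. For $w\in[0,1]$, the inequality $w\le\xi(s)$ is equivalent to
$$(1-w)\Lambda_1(P)+w\Lambda_s(P)\le(1-w)H(P)\quad\text{for all }P.\tag{5}$$

### B. Non-Adaptive and Adaptive Actions

The non-adaptive baseline follows from the chain-rule argument used for Shearer's inequality [9].

**Proposition 1.** *For every $W$ and $C\in(0,1]$, we have $G_{\rm na}(C)=\eta C$.*

*Proof.* If $A$ is a $C$-sample, then
$$I(X;Y|A)\ge C\sum_iI(X_i;\tilde Y_i|X^{i-1})\ge C\eta H(X).$$
Conversely, split $N=b^2$ sensors into $b$ equal groups. Give one uniformly chosen group iid readings with pmf $P$, and give all other sensors a fixed letter. Then $H(X)=bH(P)+O(\log b)$, and non-adaptive actions satisfy $I(X;Y|A)\le\log b+CbI(P)$. Let $b\to\infty$ and optimize over $P$. ∎

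The next proposition is our main result. We use the convention $C/0=\infty$.

**Proposition 2.** *For every $W$ and $C\in(0,1]$,*
$$G(C)=\sup_{s\in[0,1]}\min\left\{\xi(s),\frac Cs\right\}.\tag{6}$$

*Proof.* The lower bound is proved in Section IV-B and the upper bound in Appendix A. ∎

**Proposition 3.** *For every $W$, the following hold.*

1. *$G(C)\ge\eta/(1+\eta)$ for all $C\in(0,1]$, and $G(C)\to\eta/(1+\eta)$ as $C\downarrow0$.*
2. *$G(C)=\eta$ whenever $C\ge\eta$.*
3. *$\eta>0$ if and only if there are no letters $x\ne x'$ with $\operatorname{supp}W(\cdot|x')\subseteq\operatorname{supp}W(\cdot|x)$.*

*Proof.* Taking $s=0$ in (6) gives the lower bound in 1). By monotonicity, $G(C)\le\max\{\xi(\delta),C/\delta\}$ for every $\delta\in(0,1]$. As an infimum of continuous functions, $\xi$ is upper semicontinuous, and the limit follows. For 2), take $s=1$ and use $\xi\le\eta$.

If the inclusion in 3) holds, let $P$ put mass $1-\epsilon$ on $x$ and $\epsilon$ on $x'$. Then $I(P)=O(\epsilon)=o(H(P))$, so $\eta=0$.

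Otherwise $I(P)>0$ for every nondegenerate $P$, and by compactness it suffices to consider $P(x)=1-\epsilon$ with $\epsilon\to0$. An output outside $\operatorname{supp}W(\cdot|x)$ then occurs with probability at least $c\epsilon$, for a constant $c>0$, and it excludes the input $x$. Hence $I(P)\ge c\epsilon\log(1/\epsilon)$, while $H(P)\sim\epsilon\log(1/\epsilon)$. ∎

### C. Erasure Channels

We now evaluate (6) for the measurement channel of [2, Section V].

**Proposition 4.** *Let $W$ be an erasure channel on $\mathcal X$ with erasure probability $p\in[0,1)$. Put $\kappa=1-p$ and $\gamma(s)=\log(1-s+s2^\kappa)$. Then $\eta=\kappa$ and*
$$\xi(s)=\frac{\kappa}{1+\kappa-\gamma(s)}.$$
*Consequently, for $0<C\le\kappa$ we have $G(C)=\xi(s)$, where $s$ is the unique solution of $s\xi(s)=C$.*

*Proof.* Since $I(P)=\kappa H(P)$, it suffices to show that $\inf_P\Gamma_s(P)/H(P)=\gamma$, where $\gamma=\gamma(s)$. This is clear for $s\in\{0,1\}$, so let $0<s<1$ and hence $0<\gamma<\kappa$. If $P$ is uniform on two letters, then $\Gamma_s(P)=\max_r[\kappa r-d(r\|s)]=\gamma$. It remains to prove $\Gamma_s\ge\gamma H$.

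For $g\in\mathbb R^{\mathcal X}$, maximizing over $P_{X|A}$ and then over $r$ gives
$$\max_P\big[\Gamma_s(P)+\langle P,g\rangle\big]=\log\Big[s\Big(\sum_x2^{g_x/\kappa}\Big)^\kappa+(1-s)2^{\max_xg_x}\Big].$$
The corresponding maximum for $\gamma H$ is $\gamma\log\sum_x2^{g_x/\gamma}$. Since $\Gamma_s$ is concave and continuous, duality reduces the claim to showing that the first maximum is at least the second. Normalize $\max_xg_x=0$ and write $\sum_x2^{g_x/\gamma}=1+u$. We must show that
$$1-s+s\Big(\sum_x2^{g_x/\kappa}\Big)^\kappa\ge(1+u)^\gamma.\tag{7}$$
Because $\gamma/\kappa<1$, the sum in (7) is at least $1+u$, and also at least $1+u^{\gamma/\kappa}$.

Suppose that $u\ge1$. The convex function $t\mapsto\log(1-s+s2^{\kappa t})$ equals $0$ at $t=0$ and $\gamma$ at $t=1$. It is therefore at least $\gamma t$ at $t=\log(1+u)\ge1$, which gives (7).

The case $u=0$ is trivial, so suppose that $0<u<1$ and put $z=u^\gamma$. Since $s=(2^\gamma-1)/(2^\kappa-1)$, inequality (7) follows from $\Psi(\kappa)\ge\Psi(\gamma)$, where
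$$\Psi(\tau)=\frac{(1+z^{1/\tau})^\tau-1}{2^\tau-1}.$$
With $q=z^{1/\tau}/(1+z^{1/\tau})\in(0,1/2)$, differentiation gives
$$\frac{\mathrm d}{\mathrm d\tau}\log\Psi(\tau)=\frac{h_2(q)}{1-(1-q)^\tau}-\frac1{1-2^{-\tau}}.$$
For $\tau\in(0,1]$, convexity in $q$ yields
$$1-(1-q)^\tau\le2q(1-2^{-\tau})\le h_2(q)(1-2^{-\tau}).$$
Thus $\Psi$ is non-decreasing on $(0,1]$, which proves (7). ∎

## IV. Code Design

In this section, we specify action distributions that attain (6). Lemma 1 turns them into codes.

The readings of a thin random sample of sensors make almost all other readings predictable. Our first scheme describes this sample in the message and measures the few sensors that remain uncertain. Our second scheme lets the decoder learn the sample by measuring. Its actions must then be described without knowledge of the sample, which is why the fixed prior in (3) appears.

### A. Sampling and Locating

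The first lemma is a form of the pinning argument of [10].

**Lemma 3.** *If $\eta>0$ and $T$ is a $t$-sample with $t>0$, then*
$$\sum_iH(X_i|T,\tilde Y_T)\le\frac{H(X)}{t\eta}\qquad\text{and}\qquad\sum_iH(X_i|T,X_T)\le\frac{H(X)}t.$$

*Proof.* Let $O_i$ consist of $T\cap[1,i-1]$ and the channel outputs on that set. Then
$$H(X)\ge I(X;\tilde Y_T|T)=t\sum_iI(X_i;\tilde Y_i|O_i)\ge t\eta\sum_iH(X_i|O_i).$$
Further conditioning gives the first bound. The second is the first for a noiseless channel. ∎

The next lemma covers a sparse set by a random superset, as a Bloom filter does [11].

**Lemma 4.** *Let $\delta\in(0,1)$ and $\theta=\delta^{1/\delta}$. Suppose that a random set $\mathcal E\subseteq[1,N]$ and a random variable $Z$ satisfy*
$$\mathbb E|\mathcal E|\le L,\qquad\sum_iH(\mathbf 1_{\{i\in\mathcal E\}}|Z)\le L,\qquad L\le\theta\delta N.$$
*Then there is a set $A\supseteq\mathcal E$, generated from $(\mathcal E,Z)$ and fresh randomness, with $\mathbb E|A|\le2\delta N$ and $I(\mathcal E;A|Z)\le\delta L$.*

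*Proof.* Put $m_i=\Pr(i\in\mathcal E|Z)$ and $B=\{i:m_i>\theta\}$. Let $A=B\cup\mathcal E\cup S$, where $S$ is a $\delta$-sample. The size bound follows from $\mathbb E|B\cup\mathcal E|\le\sum_i\mathbb Em_i/\theta\le\delta N$.

Given $(\mathcal E,Z)$, the divergence of the law of $A$ from the law of $B\cup S$ is $|\mathcal E\setminus B|\log(1/\delta)$. The latter law depends only on $Z$. Also, $h_2(m_i)\ge m_i\log(1/\theta)$ for $i\notin B$. Therefore
$$I(\mathcal E;A|Z)\le\mathbb E|\mathcal E\setminus B|\log\frac1\delta\le L\,\frac{\log(1/\delta)}{\log(1/\theta)}=\delta L.\qquad∎$$

### B. Achievability via Time Sharing

We prove the lower bound in Proposition 2. If $\eta=0$, the right side of (6) is zero, so assume $\eta>0$. Fix $s\in[0,1]$ and $\epsilon\in(0,1)$, and put $w=\min\{\xi(s),C/s\}$. Let $H=H(X)\le hN$, where $h$ is sufficiently small in terms of $\epsilon$ alone.

Let $T$ be an $\epsilon^2$-sample, and put $Z=(T,X_T)$ and $H_0=I(X;Z)$. Let $P_i$ be the conditional pmf of $X_i$ given $(Z,X^{i-1})$. The chain rule gives
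$$H=H_0+\sum_i\mathbb EH(P_i).\tag{8}$$

*Describing the sample.* Let $v_i(Z)$ be a most likely value of $X_i$ given $Z$, and put $\mathcal E=\{i:X_i\ne v_i(Z)\}$. The entropy of a pmf is at least one minus its largest mass. By Lemma 3, we may therefore apply Lemma 4 with $L=H/\epsilon^2$ and $\delta=\epsilon^3$. The resulting action costs at most $2\epsilon$, and $V=(Z,A)$ satisfies $I(X;V)\le H_0+\epsilon H$.

The readings outside $A$ are functions of $V$, so the channel outputs there carry no further information. Hence
$$H(X|V,Y)=H(X|V,\tilde Y)\le\sum_iH(X_i|Z,X^{i-1},\tilde Y_i).$$
By (2),
$$R(0,2\epsilon)\le H_0+\sum_i\mathbb E\Lambda_1(P_i)+\epsilon H.\tag{9}$$

*Measuring the sample.* Given $(X,T)$, put each $i$ in a set $S$ independently, by applying to $X_i$ a channel $P_{A|X}$ that attains $\Lambda_s(P_i)$. Let $T'$ be an $\epsilon$-sample, and take $A=S\cup T'$ and $V=(S,T,T')$. Comparing the conditional law of $S$ with that of an $s$-sample gives
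$$I(X;V)\le\sum_i\mathbb E\,d\big(\Pr(i\in S|X,T)\,\|\,s\big).$$
Moreover,
$$H(X|V,Y)\le H(X_T|T,T',\tilde Y_{T'})+\sum_iH\big(X_i\,\big|\,Z,X^{i-1},\mathbf 1_{\{i\in S\}},\tilde Y_{S\cap\{i\}}\big).$$
By (3), the two sums over $i$ add up to $\sum_i\mathbb E\Lambda_s(P_i)$. By Lemma 3, the remaining term is at most $\epsilon^2\sum_iH(X_i|T',\tilde Y_{T'})\le\epsilon H/\eta$.

To bound the cost, put $r_i=\Pr(i\in S|Z,X^{i-1})$. Pinsker's inequality gives
$$(r_i-s)^2\le d(r_i\|s)\le\Lambda_s(P_i)\le H(P_i).$$
By (8) and the Cauchy-Schwarz inequality, $\mathbb E|S|/N\le s+\sqrt h\le s+\epsilon$. Thus
$$R(0,s+2\epsilon)\le\sum_i\mathbb E\Lambda_s(P_i)+\epsilon H/\eta.\tag{10}$$

*Combining the schemes.* Time-share (9) and (10) with weights $1-w$ and $w$. Using $ws\le C$, (5) and (8), we obtain
$$R(0,C+2\epsilon)\le(1-w+\epsilon/\eta)H.$$
Further time sharing with the empty action gives $G(C)\ge(w-\epsilon/\eta)\,C/(C+2\epsilon)$. Let $\epsilon\to0$ and optimize over $s$. ∎

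### C. Lossy Reconstruction

At positive distortion, $H(X)$ can be of order $N$ even though $R(D,0)$ is small, so describing a sample may be too expensive. For noiseless measurements, the factor one half can still be obtained.

**Proposition 5.** *Let $W$ be noiseless and $\epsilon\in(0,1/8]$. There is an $h>0$, depending only on $\epsilon$, such that the following hold for every $N$, $\mathcal X$, $P_X$ and $D\ge0$.*

1. *If $R(D,0)\le\epsilon^3ND$, then $R(D,4\epsilon)=0$.*
2. *If $R(D,0)\le hN$, then $R(D,4\epsilon)\le(\tfrac12+7\epsilon)R(D,0)$.*

*Proof.* See Appendix B. ∎

*Remark.* The constant $1/2$ cannot be replaced by a smaller one for all $\epsilon$. This follows at $D=0$ from Proposition 3 with $\eta=1$.

## V. Numerical Examples

The table evaluates Propositions 1 and 4 for the two erasure probabilities used in [2]. The entries are guaranteed fractions of the lossless rate saved, in the limit of vanishing entropy per sensor.

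| | $C\downarrow0$ | $C=0.1$ | $C=0.25$ | $C=0.5$ | $C=1$ |
|---|---|---|---|---|---|
| $p=0$, adaptive | 0.50 | 0.57 | 0.65 | 0.78 | 1 |
| $p=0$, non-adaptive | 0 | 0.10 | 0.25 | 0.50 | 1 |
| $p=0.1$, adaptive | 0.47 | 0.53 | 0.61 | 0.73 | 0.90 |
| $p=0.1$, non-adaptive | 0 | 0.09 | 0.225 | 0.45 | 0.90 |

The order of limits matters: the entropy per sensor tends to zero before $C$ does. Our proofs require a very small $h$, and we make no claim about the speed of convergence. The type of noise also matters. By Proposition 3, a binary symmetric channel with crossover probability in $(0,1)$ has $G(C)=0$ at every budget.

## VI. Conclusion

We have found the worst-case fraction of the lossless rate that adaptive actions save on sensor arrays of vanishing entropy per sensor, for any discrete measurement channel. Whenever this fraction is positive, it stays bounded away from zero as the budget shrinks, unlike its non-adaptive counterpart. For noiseless measurements, the small-budget guarantee of one half extends to all Hamming distortion levels. We have not determined the lossy worst case at a fixed budget or with noisy measurements.

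## Appendix A: Proof of the Upper Bound in Proposition 2

Let $f$ be the right side of (6). We may assume $f<1$. Fix $\rho\in[0,1-f)$. We construct sources with $H(X)/N\to0$ and $R(0,C)\ge\rho H(X)$.

*Choice of parameters.* Let $\mathcal K=\{(w,c):0\le c\le w\le1,\ c\le C\}$. For nondegenerate $P$, consider the functions
$$\varphi_0=1-w-\rho,\qquad\varphi_P=(1-w)\Lambda_1(P)+w\Lambda_{c/w}(P)-\rho H(P)$$
on $\mathcal K$, where $w\Lambda_{c/w}$ is zero at $w=0$. They are convex and continuous by Lemma 2.

No point of $\mathcal K$ makes all of them non-positive. At such a point we would have $w\ge1-\rho>0$. With $s=c/w$, the inequality $\Lambda_s\ge\Lambda_1$ would then give $\rho\Lambda_1+(1-\rho)\Lambda_s\le\rho H$. By (5), this means $1-\rho\le\xi(s)$. Since also $(1-\rho)s\le C$, we would get $1-\rho\le f$, a contradiction.

By compactness, there are finitely many of these functions whose maximum is positive on $\mathcal K$. By the minimax theorem, some convex combination of them is positive on $\mathcal K$. After perturbing and rescaling the weights, we obtain nondegenerate pmfs $P_1,\dots,P_m$ and positive rationals $\alpha,\mu_1,\dots,\mu_m$, with $\sum_g\mu_g=1$, such that
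$$\min_{\mathcal K}\ \big[(1-w)(\alpha+\bar\Lambda_1)+w\bar\Lambda_{c/w}\big]>\rho(\alpha+\bar H).\tag{11}$$
A bar denotes the average over the $P_g$ with weights $\mu_g$.

*The source.* Let $b\to\infty$ with $\alpha b$ and all $\mu_gb$ integers, and put $N=b^2$. Assign label $g$ to $\mu_gb$ of the positions in $[1,b]$. Draw $2^{\alpha b}$ independent uniform $b$-tuples $B_j$ of distinct sensors. We fix a suitable realization below.

Let $J$ be a uniform index. Independently, let $\Xi_1,\dots,\Xi_b$ be independent, with $\Xi_l\sim P_g$ when position $l$ has label $g$. Sensor $B_J(l)$ reads $\Xi_l$, and all other sensors read a fixed letter $0$.

For some constant $c_0>0$, more than $c_0b$ readings are nonzero with probability tending to one. Two given tuples share more than $c_0b$ sensors with probability at most $2^bb^{-c_0b}$. By the union bound, with high probability no two tuples do so. In that case $X$ determines $J$ with probability tending to one, and Fano's inequality gives
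$$H(X)=b(\alpha+\bar H)+o(b).\tag{12}$$

For a set $S$ of size $sN$, define the *pattern* of $B_j$ as $r=(r_1,\dots,r_m)$, where $r_g$ is the fraction of its label-$g$ entries that lie in $S$. Let $n(S,r)$ count the tuples with pattern $r$, and put $\bar d(r\|s)=\sum_g\mu_gd(r_g\|s)$.

Each possible tuple has probability at most $(N-b)^{-b}\le4N^{-b}$. The method of types therefore gives $\mathbb En(S,r)\le4\cdot2^{b(\alpha-\bar d(r\|s))}$. A sum $n$ of independent indicators satisfies $\mathbb E2^n\le4^{\mathbb En}$, so $\Pr(n>2\mathbb En+2N)\le4^{-N}$. There are at most $2^N(b+1)^m$ pairs $(S,r)$. We can thus fix the tuples so that (12) holds and, uniformly over all pairs,
$$\log n(S,r)\le b\,[\alpha-\bar d(r\|s)]_++O(\log b).\tag{13}$$

*Bounding the saving.* Take any $P_{A|X}$ of cost at most $C$. Let $\Theta=(s,r)$ consist of $s=|A|/N$ and the pattern of $B_J$ in $A$. It is a function of $(A,J)$ with entropy $O(\log b)$. By (13),
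$$H(J|A)\le b\,\mathbb E[\alpha-\bar d(r\|s)]_++o(b).\tag{14}$$

Let $(X^{(g)},A^{(g)},Y^{(g)})$ be the reading, action bit and side information at a uniformly chosen label-$g$ entry of $B_J$. Since the channel is memoryless and mutual information is concave in its input,
$$I(X;Y|A,J)\le b\sum_g\mu_gI(X^{(g)};Y^{(g)}|A^{(g)},\Theta).\tag{15}$$

Let $P_g^\Theta$ be the law of $X^{(g)}$ given $\Theta$. Given $\Theta$, the bit $A^{(g)}$ is Bernoulli$(r_g)$. By (4) and the concavity of $I(\cdot)$, the $g$-th mutual information in (15), at a given value of $\Theta$, is at most
$$\min\big\{\Gamma_s(P_g^\Theta)+d(r_g\|s),\ \Gamma_1(P_g^\Theta)\big\}.\tag{16}$$
Independence of the $\Xi_l$ gives $I(X^{(g)};\Theta)\le H(\Theta)/(\mu_gb)\to0$. By Pinsker's inequality and the uniform continuity of $\Gamma$, we may replace $P_g^\Theta$ by $P_g$ with an expected error of $o(1)$.

Use the first term of (16) on the event $\{\bar d(r\|s)\le\alpha\}$ and the second on its complement. Let $w$ be the probability of this event, and let $c$ be the expectation of $s$ times its indicator. Then $(w,c)\in\mathcal K$. Adding (14) and (15), and using concavity in $s$, we obtain
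$$I(X;Y|A)\le H(J|A)+I(X;Y|A,J)\le b\big[w(\alpha+\bar\Gamma_{c/w})+(1-w)\bar\Gamma_1\big]+o(b).$$
The error term is uniform in $P_{A|X}$. By (1), (11) and (12), $R(0,C)\ge\rho H(X)$ for large $b$. Since $H(X)/N\to0$, this proves $G(C)\le1-\rho$. Let $\rho\uparrow1-f$. ∎

## Appendix B: Proof of Proposition 5

Let $U\in\mathcal X^N$ attain $R_0:=R(D,0)$. Thus $I(X;U)=R_0$ and $\sum_i\Pr(U_i\ne X_i)\le ND$. Let $K_1,K_2,\dots$ be iid uniform sensor indices, independent of $(X,U)$.

*Part 1.* Put $k=\lceil\epsilon N\rceil$ and $O_j=(K^j,X_{K^j})$. The chain rule gives
$$\sum_{j=0}^{k-1}\frac1N\sum_iI(U;X_i|O_j)=I(U;O_k)\le R_0.$$
Hence some $j<\epsilon N$ satisfies $\sum_iI(U_i;X_i|O_j)\le R_0/\epsilon$.

Fix $i$ and a value of $O_j$, and let $\iota$ be the conditional mutual information of $U_i$ and $X_i$. Let $x$ and $y$ be the probabilities of $\{U_i\ne X_i\}$ under the conditional joint law and under the product of its marginals, respectively. Then $(\sqrt x-\sqrt y)^2\le d(x\|y)\le\iota$, so $y\le(1+\epsilon)x+2\iota/\epsilon$.

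The most likely value of $X_i$ given $O_j$ is wrong with probability at most $y$. These estimates therefore make at most
$$(1+\epsilon)ND+2R_0/\epsilon^2\le(1+3\epsilon)ND$$
errors on average. Measuring an additional $3\epsilon$-sample multiplies this number by $1-3\epsilon$. The total cost is at most $4\epsilon$. The actions are independent of $X$, so (2) gives rate zero.

*Part 2.* By Part 1, we may assume $ND<R_0/\epsilon^3$. We build a summary of a sample that is nearly determined both by $U$ and by the sampled readings.

Let $Z_0$ be constant. Given $Z_j$, let $v_i$ be a most likely value of $X_i$, and put
$$\mathcal E_j=\{i:U_i=X_i\ne v_i\}.$$
Writing $K=K_{j+1}$, let $\Phi_{j+1}=X_K$ if $K\in\mathcal E_j$, and let $\Phi_{j+1}$ be a new symbol $*$ otherwise. Set $Z_{j+1}=(Z_j,K,\Phi_{j+1})$ and
$$e_j=H(\Phi_{j+1}|Z_j,K),\qquad a_j=\sum_{l<j}e_l=H(\Phi^j|K^j).$$

Condition on $(Z_j,K)$, and let $y$ and $x$ be the probabilities of $\{X_K\ne v_K\}$ and $\{U_K\ne X_K\}$. The symbol $*$ has probability at most $1-y+x$, and every other value of $\Phi_{j+1}$ has probability at most $1-y$. Its conditional entropy is thus at least $y-x$. Averaging gives
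$$\Pr(X_K\ne v_K)\le e_j+D,\qquad\Pr(U_K\ne v_K)\le e_j+2D.\tag{17}$$

Let $Q$ be either $X_K$ or $U_K$. If $Q=v_K$, then $\Phi_{j+1}=*$. Otherwise $\Phi_{j+1}$ is determined by $Q$ and the bit $\mathbf 1_{\{U_K\ne X_K\}}$. Bound the entropy of that bit by its cross-entropy against Bernoulli$(\epsilon)$. Using (17) and $-\log(1-\epsilon)\le2\epsilon$, we get
$$H(\Phi_{j+1}|Z_j,K,Q)\le D\log\frac1\epsilon+2\epsilon(e_j+2D)\le2\epsilon e_j+\frac D\epsilon.$$
By the chain rule, $H(\Phi^j|K^j,U)$ and $H(\Phi^j|K^j,X_{K^j})$ are each at most $2\epsilon a_j+jD/\epsilon$. The mutual information $I(U;X_{K^j}|K^j)$ is at least $a_j$ minus these two entropies. Therefore
$$R_0\ge I(U;X_{K^j}|K^j)\ge(1-4\epsilon)a_j-2jD/\epsilon.\tag{18}$$

Apply (18) at $k=\lceil\epsilon^5N\rceil\le N$. It gives $a_k\le2(R_0+2ND/\epsilon)\le6R_0/\epsilon^4$. We can thus fix $j<k$ such that
$$Ne_j\le6R_0/\epsilon^9,\qquad jD\le\epsilon^5ND\le\epsilon^2R_0.$$

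Suppose first that $a_j\ge R_0/2$. Measure the sensors $K_1,\dots,K_j$, at cost at most $\epsilon^5$, and reconstruct $U$. By (2) with $V=K^j$ and by (18), the rate is at most
$$R_0-I(U;X_{K^j}|K^j)\le(\tfrac12+4\epsilon)R_0.$$

Suppose instead that $a_j<R_0/2$. We have $\sum_iH(\mathbf 1_{\{i\in\mathcal E_j\}}|Z_j)\le Ne_j$, and (17) gives $\mathbb E|\mathcal E_j|\le N(e_j+D)$. If $h$ is small enough in terms of $\epsilon$, Lemma 4 applies with $L=7R_0/\epsilon^9$ and $\delta=\epsilon^{10}$. It yields an action $A\supseteq\mathcal E_j$ of cost at most $2\epsilon^{10}$.

Reconstruct $X_i$ for $i\in A$ and output $v_i$ elsewhere. An error at sensor $i$ requires $X_i\ne v_i$ and $i\notin\mathcal E_j$, and hence $U_i\ne X_i$. The distortion is therefore at most $D$. By (2) with $V=(Z_j,A)$ and a constant second auxiliary variable, the rate is at most
$$I(X;Z_j)+I(\mathcal E_j;A|Z_j)\le a_j+7\epsilon R_0\le(\tfrac12+7\epsilon)R_0.\qquad∎$$
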